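\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=1.5cm, bottom=2cm]{geometry}

\def\bbr{{\mathbb R}}
\def\bz{{\mathbb Z}}
\def\a{\alpha}
\def\b{\beta}
\def\e{\varepsilon}
\def\g{\gamma}
\def\l{\lambda}
\def\fdd{\stackrel{f.d.d.}{\longrightarrow}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ind}[1]{{\bf 1}_{[#1]}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Gaussian approximation in total variation for linear processes with tapered innovations and filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext[0]{\textit{Short title:} total variation bounds for tapered linear processes.}
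\footnotetext[0]{\textit{MSC 2020 subject classifications}. Primary 60F05, secondary 60G10, 60G22.}
\footnotetext[0]{\textit{Key words and phrases}. Linear processes, tapered distributions, total variation, growing dimension.}

\begin{abstract}
We study partial sums of linear processes whose filter $a_j\sim j^{-\b}$ is cut off at lag $\l(n)\to\infty$ and whose innovations are centered Pareto variables of index $0<\a<2$, tapered at level $b(n)\to\infty$. For hard tapering, $b(n)^\a=o(n)$, with $b(n)$ and $\l(n)$ powers of $n$, Paulauskas proved that the finite-dimensional distributions converge weakly to Gaussian ones. We observe the sums at $K$ equally spaced times, where $K$ may grow with $n$, and estimate the total variation distance to the Gaussian law with the same covariance. Under hard tapering its exact order is $\min\{1,K(b(n)^\a/n)^{1/2}\}$ for short-range dependence, for long-range dependence with an eventually monotone filter, and for negative dependence with $\b<5/4$. For negative dependence with $5/4\le\b<3/2$ and power-law $b(n),\l(n)$ we find the critical growth exponent of $K$, which can be smaller. For $\b>4/3$ its sharpness is proved under a non-degeneracy condition on the filter. We also identify the non-Gaussian limit under intermediate tapering.
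\end{abstract}

\section{Introduction}

In \cite{P21} Paulauskas studied the partial sums of a family of linear processes
\begin{equation}\label{model}
X_k^{(n)}=\sum_{j=0}^\infty \tilde a_j\eta_{k-j},\qquad \tilde a_j=a_j\ind{j\le\l(n)},\qquad S_k=\sum_{l=1}^kX_l^{(n)} .
\end{equation}
Here $a_j\sim j^{-\b}$, and the innovations $\eta_i$, $i\in\bz$, are independent and identically distributed (i.i.d.), with a law that may depend on $n$. In his main result they come from a Pareto variable of index $0<\a<2$ whose tail beyond a level $b(n)$ is replaced by an exponential one. The tapering of the innovations is called hard, intermediate or soft if $nb(n)^{-\a}$ tends to infinity, to a positive constant or to zero. With $\l(n)=cn^{\g_1}$, the tapering of the filter is called strong, moderate or weak if $\g_1<1$, $\g_1=1$ or $\g_1>1$. The filter may produce long-range, short-range or negative dependence (LRD, SRD, ND), so there are nine cases. Theorem 7 of \cite{P21} says that for $b(n)=n^\g$, $\g<1/\a$, in all nine cases the finite-dimensional distributions (f.d.d.) of the normalized process $S_{[nt]}$ converge weakly to those of a Gaussian process $U$.

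Without tapering, the limit theory goes back to Davydov \cite{Dav} and Astrauskas \cite{Ast}. Tapered independent summands were treated by Chakrabarty and Samorodnitsky \cite{CS}, and linear processes with tapered innovations in \cite{P19}. Exponentially tapered filters were treated by Sabzikar and Surgailis \cite{SS}; see also Yu \cite{Yu}. The sequel \cite{P22} to \cite{P21} adds stable limits under soft tapering and, for non-tapered innovations with enough moments, convergence in the Skorohod space. Both \cite{P21} and \cite{P22} list the limit under intermediate tapering as an open problem.

Weak convergence, even in a function space, does not say whether a statistician who sees the process at many times can tell it from a Gaussian one. We ask how many observations are needed for that. Let $D_n(K)$ be the total variation distance between the law of $(S_m,S_{2m},\dots,S_{Km})$, $m=[n/K]$, and the centered Gaussian law with the same covariance. Our main result, Theorem \ref{thm2}, gives under hard tapering
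\begin{equation}\label{intro}
D_n(K)\asymp\min\Big\{1,\;K\sqrt{b(n)^\a/n}\Big\}\qquad\text{uniformly in }1\le K\le n .
\end{equation}
This holds for SRD, for ND with $\b<5/4$, and for LRD. For LRD we assume that the filter is eventually non-increasing, unless $K$ is bounded. The sequences $b(n),\l(n)\to\infty$ need not be powers of $n$.

The value $5/4$ is a real boundary. Beyond it, the innovations just before the observation times can reveal non-Gaussianity earlier than (\ref{intro}) predicts. For $5/4\le\b<3/2$ and power-law $b(n),\l(n)$ we find an explicit $\kappa_*>0$ such that $D_n([n^\kappa])$ tends to $0$ for $\kappa<\kappa_*$ and to $1$ for $\kappa>\kappa_*$. If $\b>4/3$, the second assertion is proved under the condition $\sum_k(a_0+\dots+a_k)^3\ne0$. Taking $K$ fixed, one recovers the main theorem of \cite{P21} in all nine cases, with no additional assumption. Finally, Theorem \ref{thm3} gives the limit under intermediate tapering.

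The closest quantitative result known to us is that of Carpentier, Duval and Mariucci \cite{CDM}. They bound from both sides the total variation distance between the increments of a L\'evy process with small jumps and Gaussian variables. Their observations are independent, while ours may be strongly dependent. Entropic bounds for high-dimensional projections of log-concave product measures were obtained by Bubeck and Ganguly \cite{BG}; tapered Pareto laws are not log-concave. Two devices in the proof of Proposition \ref{prop1} are borrowed. One is to pair the Stein kernel of one part of a sum with the score of the other part (Nourdin, Peccati and Swan \cite{NPS}; see also \cite{LNP}). The other is to split a smooth component off the law of the summands (see Bally and Caramellino \cite{BC}). The proof of Theorem \ref{thm3} uses the standard approximation of weighted sums by stochastic integrals, as in \cite{KM}.

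In Section 2 we treat tapered filters with a general class of innovations. In Section 3 we turn to tapered Pareto innovations and prove Theorems \ref{thm2} and \ref{thm3}.

\section{Gaussian approximation for linear processes with tapered filters}

We consider (\ref{model}) with $E\eta_1=0$, $E\eta_1^2=1$ and an arbitrary sequence of integers $\l=\l(n)\to\infty$. The value $\l=\infty$ is allowed. As in \cite{P21,P22}, we assume that $a_j\sim j^{-\b}$ and that one of the following holds:

\smallskip
(i) $1/2<\b<1$ (LRD);

(ii) $\b>1$ and $\sum_{j\ge0}a_j\ne0$ (SRD);

(iii) $1<\b<3/2$ and $\sum_{j\ge0}a_j=0$ (ND).
\smallskip

The symbols $\lesssim,\gtrsim,\asymp$ denote inequalities valid for large $n$, with constants depending only on the filter and the other fixed parameters. In particular, these constants do not depend on $K$. We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. A superscript $\circ$ means that the $\eta_i$ are replaced by i.i.d.\ standard normal variables. With $\tv(P,P')=\sup_A|P(A)-P'(A)|$, put
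$$
D(m,K)=\tv\big((S_{rm})_{r=1}^K,\ (S^\circ_{rm})_{r=1}^K\big),\qquad D_n(K)=D([n/K],K).
$$

Approximation in total variation requires some smoothness. We measure it, together with the size of the innovations, by one parameter $\tau$.

\begin{definition}\label{def1}
Let $\tau,\Lambda\ge1$. A random variable $\eta$ with $E\eta=0$, $E\eta^2=1$ belongs to ${\cal P}(\tau,\Lambda)$ if the following two conditions hold.

(A1) $E\eta^4\le\Lambda\tau^2$, and there is a function $T$ (a Stein kernel) with $ET(\eta)^2\le\Lambda\tau^2$ and $E\eta f(\eta)=ET(\eta)f'(\eta)$ for all smooth $f$ with bounded derivative.

(A2) The law of $\eta$ is a mixture in which one component has weight $q=(\Lambda\tau^2)^{-1}$ and an absolutely continuous density $p$ on $\bbr$ with $\int p'^2/p\le\Lambda\tau^{-2}$.
\end{definition}

Note that (A1) gives $ET(\eta)=1$ and $E|\eta|^3\le\Lambda^{1/2}\tau$. For a fixed law, such as the centered exponential law, one takes $\tau=1$. In Section 3 we shall have $\tau=b(n)^{\a/2}$.

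\begin{teo}\label{thm1}
Assume {\rm(i)} with $a_j$ eventually non-increasing, or {\rm(ii)}, or {\rm(iii)} with $\b<5/4$. Let $\eta_1\in{\cal P}(\tau,\Lambda)$, where $\Lambda$ is fixed, $\tau=\tau(n)$ and $\rho_n=\tau/\sqrt n\to0$. Then, uniformly in $1\le K\le n$,
\begin{equation}\label{upper}
D_n(K)\lesssim K\rho_n .
\end{equation}
If also $|E\eta_1^3|\ge\tau/\Lambda$, then
\begin{equation}\label{lower}
D_n(K)\gtrsim\min\{1,K\rho_n\},
\end{equation}
and $D_n(K_n)\to1$ whenever $K_n\rho_n\to\infty$. The bound (\ref{lower}) remains true if the Gaussian law is replaced by any law symmetric about the origin. If $K$ is bounded, monotonicity in {\rm(i)} is not needed, and the constants then depend on the bound for $K$.
\end{teo}

{\it Proof of Theorem \ref{thm1}}. There are three steps: an inequality for arbitrary weighted sums, an estimate of the weights, and a test which detects skewness.

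\begin{prop}\label{prop1}
Let $\eta_1\in{\cal P}(\tau,\Lambda)$ and let $v_i\in\bbr^K$ satisfy $\sum_iv_iv_i^\top=I$. Then, with $C$ depending only on $\Lambda$,
$$
\tv\Big(\sum_iv_i\eta_i,\ N(0,I)\Big)\le C\Delta,\qquad \Delta=\tau\Big(\sum_i\|v_i\|^4\Big)^{1/2}.
$$
\end{prop}

{\it Proof of Proposition \ref{prop1}}. The distance $\tv$ is lower semicontinuous under weak convergence. So, after truncating and renormalizing, we may assume that the sum is finite. We may also assume $\Delta\le1/2$. For independent random signs, $E\|\sum\pm v_iv_i^\top\|_{HS}^2=\sum\|v_i\|^4\le1/4$. Hence the indices can be divided into sets $I_1,I_2$ such that the sums $W_k=\sum_{i\in I_k}v_i\eta_i$ have covariances $\Gamma_k\ge I/4$, $k=1,2$. Let $G_k\sim N(0,\Gamma_k)$ be independent of each other and of everything else.

Suppose that a pair of random vectors $(W,\varrho)$, independent of $(W_1,G_1)$, satisfies
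\begin{equation}\label{score}
E\nabla f(W)=Ef(W)\varrho\quad\text{for all }f\in C_c^\infty(\bbr^K),\qquad E\varrho\varrho^\top\le LI .
\end{equation}
We claim that
\begin{equation}\label{swap}
\tv(W_1+W,\,G_1+W)\le(L\Lambda)^{1/2}\Delta .
\end{equation}
Take $f\in C_c^\infty$ with $|f|\le1$. Put $Z_t=\sqrt t\,W_1+\sqrt{1-t}\,G_1+W$ and ${\cal M}=\sum_{i\in I_1}(T(\eta_i)-1)v_iv_i^\top$. By (A1) and Gaussian integration by parts, followed by one integration by parts in $W$ and one in $G_1$,
$$
\frac{d}{dt}Ef(Z_t)=\frac12E\langle{\cal M},\nabla^2f(Z_t)\rangle_{HS}
=\frac1{2\sqrt{1-t}}\,Ef(Z_t)\langle{\cal M}\varrho,\Gamma_1^{-1}G_1\rangle .
$$
Since ${\cal M},\varrho,G_1$ are independent, $E\langle{\cal M}\varrho,\Gamma_1^{-1}G_1\rangle^2\le4L\,E\|{\cal M}\|_{HS}^2\le4L\Lambda\Delta^2$. Integration over $t$ gives (\ref{swap}).

Let $I_*\subset I_2$ be the random set of indices for which $\eta_i$ is drawn from the component $p$ in (A2), and put $\Gamma_*=\sum_{i\in I_*}v_iv_i^\top$. Then $E\|q^{-1}\Gamma_*-\Gamma_2\|_{HS}^2\le\Lambda\Delta^2$. So $\Gamma_*\ge qI/8$ outside an event of probability at most $64\Lambda\Delta^2$. Condition on a set $I_*$ with this property. One-dimensional integration by parts shows that (\ref{score}) holds with
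$$
W=W_2,\qquad \varrho=-\sum_{i\in I_*}\Gamma_*^{-1}v_i\,\frac{p'}{p}(\eta_i),\qquad E\varrho\varrho^\top\le\Lambda\tau^{-2}\Gamma_*^{-1}\le8\Lambda^2I .
$$
Averaging (\ref{swap}) over $I_*$ gives $\tv(W_1+W_2,G_1+W_2)\le C\Delta$. Now apply (\ref{swap}) with the indices $1,2$ interchanged and with $W=G_1$, $\varrho=\Gamma_1^{-1}G_1$, $L=4$. This gives $\tv(G_1+W_2,G_1+G_2)\le C\Delta$.
\halmos

For the second step put $d=1-\b$ in the cases (i), (iii), and $d=0$ in the case (ii). Define
$$
g(k)=\sum_{0\le j\le k}\tilde a_j\quad(k\in\bz),\qquad g_*(k)=(1+\min(k,\l))^d\quad(k\ge0),\qquad A_m=\sqrt m\,g_*(m).
$$
Then $|g(k)|\lesssim g_*(k)$. As $\min(k,\l)\to\infty$, we have $g(k)\sim g_*(k)/d$ in the cases (i), (iii), and $g(k)\to\sum a_j$ in the case (ii). For $0\le j<m$ put
$$
c_j=m^{-1/2}\ \text{ in the cases (i), (ii)},\qquad c_j=g_*(j)/A_m\ \text{ in the case (iii)}.
$$
Always $\sum_jc_j^2\lesssim1$. Under the assumptions of Theorem \ref{thm1} we have $4d>-1$, and so
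\begin{equation}\label{csum}
\sum_jc_j^k\lesssim m^{1-k/2},\qquad k=2,3,4 .
\end{equation}
We group the innovations in the increments $Y_r=S_{rm}-S_{(r-1)m}$ by residue classes modulo $m$:
$$
Y_r=\sum_{j=0}^{m-1}\sum_{s\le r}u_j(r-s)\,\eta_{sm-j},\qquad u_j(k)=g(km+j)-g(km-m+j).
$$
Thus $u_j(0)=g(j)$, and for $k\ge1$ the number $u_j(k)$ is a sum of $m$ consecutive $\tilde a_l$. Hence
\begin{equation}\label{ubound}
|u_j(k)|\lesssim g_*(m)(1+k)^{-\b}\ \text{ in (i)},\qquad \sum_k|u_j(k)|\lesssim g_*(j)\ \text{ in (ii), (iii)}.
\end{equation}
In particular ${\rm Var}\,S_m\lesssim A_m^2$. For $x\in\bbr^K$, extended by zeros to $\bz$, put
$$
f_j(s)=\sum_{k\ge0}u_j(k)x_{s+k},\qquad Q(x)={\rm Var}\sum_{r=1}^Kx_rY_r=\sum_{j=0}^{m-1}\|f_j\|^2 .
$$

\begin{prop}\label{prop2}
Assume {\rm(ii)}, or {\rm(iii)} with any $\b\in(1,3/2)$, or {\rm(i)} with $a_j$ eventually non-increasing or $K$ bounded. If $m$ and $\l$ are large enough, then $Q$ is positive definite and
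\begin{equation}\label{lev}
\|f_j\|^2\lesssim c_j^2\,Q(x),\qquad 0\le j<m .
\end{equation}
In the case {\rm(iii)} we also have
\begin{equation}\label{levpast}
\sum_{s\notin[0,K]}f_j(s)^2\lesssim Q(x)/m,\qquad 0\le j<m .
\end{equation}
\end{prop}

{\it Proof of Proposition \ref{prop2}}. Fix $j_*\in[m/2,m)$ with $\|f_{j_*}\|^2\le3Q(x)/m$.

In the case (ii), (\ref{ubound}) gives $\|f_j\|\lesssim\|x\|$. For $j\ge m/2$ we have $\|f_j-g(j)x\|\le\|x\|\sum_{l>m/2}|a_l|$. So $Q(x)\gtrsim m\|x\|^2$, and (\ref{lev}) follows.

In the case (iii) put $e_s=x_s-x_{s+1}$, which vanishes for $s\notin[0,K]$. Summation by parts gives $f_j(s)=\sum_{k\ge0}g(km+j)e_{s+k}$. For $k\ge1$ we have $|g(km+j)-g(km+j')|\lesssim|j-j'|(km)^{-\b}\ind{\l>m}$. Therefore
\begin{equation}\label{fdiff}
\big\|f_j-f_{j'}-(g(j)-g(j'))e\big\|\lesssim\frac{|j-j'|}{m}\,g_*(m)\|e\| .
\end{equation}
We show that $Q(x)\gtrsim A_m^2\|e\|^2$. If $\l\le m/2$, this holds because $f_j=g(\l)x$ for $j\ge m/2$. If $\l>m/2$, take $0<\e<1/8$, $\e m\le j\le2\e m$ and $j'=2j$. For large $m$ we have $|g(j)-g(2j)|\gtrsim g_*(m)$, with a constant independent of $\e$. For a small fixed $\e$, (\ref{fdiff}) then gives $\|f_j-f_{2j}\|\gtrsim g_*(m)\|e\|$, and we sum the squares over these $j$. Now (\ref{lev}) and (\ref{levpast}) follow from (\ref{fdiff}) with $j'=j_*$.

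Consider the case (i) with $a_j$ eventually non-increasing. For $j>j'$ the sequence $g(km+j)-g(km+j')$ is $O(g_*(m))$, and it is non-negative and non-increasing in $k\ge1$. Its successive differences are $u_j(k)-u_{j'}(k)$. Hence $\sum_k|u_j(k)-u_{j'}(k)|\lesssim g_*(m)$ and $\|f_j-f_{j_*}\|\lesssim g_*(m)\|x\|$. So it is enough to prove $Q(x)\gtrsim A_m^2\|x\|^2$. By Parseval's identity this follows from
\begin{equation}\label{symbol}
|\hat u(\omega)|\gtrsim g_*(m),\quad 0<\omega\le\pi,\qquad\text{where }\ \hat u(\omega)=\sum_{k\ge0}u(k)e^{\ii k\omega},\quad u=u_j,\quad j\ge m/2 .
\end{equation}
For such $j$ we have $g(m+j)\le(3^d+o(1))g(j)$, and $3^d<2$. Thus $u(0)-u(1)=2g(j)-g(m+j)\gtrsim g_*(m)$, and the whole sequence $u$ is non-increasing and tends to zero. Taking the real part of $(1-e^{\ii\omega})\hat u(\omega)$, we get
\begin{equation}\label{abel}
\omega|\hat u(\omega)|\ge\sum_{k\ge0}\big(u(k)-u(k+1)\big)\big(1-\cos(k+1)\omega\big).
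\end{equation}
If $\omega\ge1/4$, the term $k=0$ gives (\ref{symbol}). Let $\omega<1/4$ and $k_0=[1/\omega]\ge4$. If $\l\le(k_0+1)m$, then $u(k)=0$ whenever $k\omega>\pi/2$, so ${\rm Re}\,\hat u(\omega)\ge u(0)\gtrsim g_*(m)$. If $\l>(k_0+1)m$, then
$$
u(k_0)-u(2k_0)\ge m^d\Big(\frac{1-o(1)}{(k_0+1)^\b}-\frac{1+o(1)}{(2k_0-1)^\b}\Big)\gtrsim g_*(m)\,\omega .
$$
Since $1\le(k+1)\omega\le2$ for $k_0\le k<2k_0$, (\ref{abel}) again gives (\ref{symbol}).

Finally, consider the case (i) with $K$ bounded. By (\ref{ubound}), $\|f_j\|\lesssim g_*(m)\|x\|$. For $j\ge m/2$ the map $x\mapsto(f_j(s))_{s=1}^K$ is triangular, with entries $O(g_*(m))$ and diagonal $g(j)\gtrsim g_*(m)$. So $\|f_j\|\gtrsim g_*(m)\|x\|$ for these $j$, and (\ref{lev}) follows.
\halmos

Let $\Gamma$ be the covariance matrix of $Y=(Y_1,\dots,Y_K)$, and write $\Gamma^{-1/2}Y=\sum_iv_i\eta_i$. Then $\sum v_iv_i^\top=I$, and $D(m,K)$ is the distance in Proposition \ref{prop1}. The inequality (\ref{lev}) says that
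\begin{equation}\label{op}
\sum_sv_{sm-j}v_{sm-j}^\top\le Cc_j^2I .
\end{equation}
So the squared norms $\|v_{sm-j}\|^2$ are at most $Cc_j^2$, and their sum over $s$ is at most $CKc_j^2$. By (\ref{csum}),
\begin{equation}\label{fourth}
\sum_i\|v_i\|^4\lesssim K\sum_jc_j^4\lesssim K/m .
\end{equation}
In proving (\ref{upper}) we may assume $K\rho_n\le1$, and then $m=[n/K]\ge[\sqrt n]$ is large. Proposition \ref{prop1} gives $D_n(K)\lesssim\tau\sqrt{K/m}\asymp K\rho_n$.

The third step is the following test.

\begin{prop}\label{prop3}
Let $\eta_1\in{\cal P}(\tau,\Lambda)$. Let $V=(V_1,\dots,V_M)$, $V_r=\sum_ih_{ri}\eta_i$, where the rows of $(h_{ri})$ are shifts of one another. Put $z_i=\sum_{r=1}^M|h_{ri}|$ and $L=|E\sin V_1|$, and suppose that $L>0$ and $\sum z_i^2\le C_0M$. Then
\begin{equation}\label{toone}
\tv(V,V^\circ)\ge1-8C_0/(ML^2).
\end{equation}
Suppose also that $\tau\sum z_i^3+\tau^2\sum z_i^4\le C_0ML$ and $ML^2\le1$. Then the distance from the law of $V$ to any symmetric law is at least $c(C_0,\Lambda)\sqrt M\,L$, where $c(C_0,\Lambda)>0$.
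\end{prop}

{\it Proof of Proposition \ref{prop3}}. Let $F=M^{-1/2}\sum_r\sin V_r$. Its $k$-th derivative in $\eta_i$ is bounded by $M^{-1/2}z_i^k$. By the Efron--Stein inequality ${\rm Var}\,F\le C_0$, and this remains true if some of the $\eta_i$ are replaced by standard normal variables or by zero. Since $|EF|=\sqrt M\,L$ and $EF^\circ=0$, Chebyshev's inequality gives (\ref{toone}).

Now make the additional assumptions. We have $\sum_i|h_{ri}|^3\le M^{-1}\sum z_i^3$. So, after any of the replacements just mentioned, Lindeberg's comparison with a centered Gaussian variable gives $|E\sin V_r|\lesssim\tau\sum_i|h_{ri}|^3\lesssim L$. Hence $E|F|\lesssim1$ after any such replacement.

For $0<\e\le1$ let $\psi(x)=x-\e^{-1}\sin\e x$. Then $|\psi'(x)|\le\min(2,\e|x|)$ and $|\psi''|,|\psi'''|\le\e$. The third derivative of $\psi(F)$ in $\eta_i$ is therefore at most
$$
\e(|F|+4)M^{-1/2}z_i^3\le\e\big(|F_i|+z_i|\eta_i|+4\big)M^{-1/2}z_i^3
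$$
in absolute value, where $F_i$ is $F$ with $\eta_i$ set to zero. We replace the $\eta_i$ by normal variables one at a time, and use Taylor's formula and $E\psi(F^\circ)=0$. This gives
$$
|E\psi(F)|\lesssim\e M^{-1/2}\sum_i(\tau z_i^3+\tau^2z_i^4)\lesssim\e\sqrt M\,L .
$$
Infinitely many replacements are allowed, because $\psi(F)$ is Lipschitz in $V$ and the series for $V$ converges in $L^2$. For a small fixed $\e$ we obtain $|E\sin\e F|\ge\e\sqrt M\,L/2$. The assertion follows, since $\sin\e F$ is an odd function of $V$ bounded by $1$.
\halmos

To evaluate $L$ we use characteristic functions. For $|t|\le1$ we have $|Ee^{\ii t\eta_1}-1|\le t^2/2$, and by (A1), $\log Ee^{\ii t\eta_1}=-t^2/2-\ii t^3E\eta_1^3/6+O(\tau^2t^4)$. So if $V_1=\sum h_i\eta_i$ with $\max|h_i|\le1$, then for any set ${\cal S}$ of indices
\begin{equation}\label{chf}
Ee^{\ii V_1}=\exp\Big\{-\frac12\sum_ih_i^2-\frac{\ii}{6}E\eta_1^3\sum_{i\notin{\cal S}}h_i^3+O\Big(\tau^2\sum_{i\notin{\cal S}}h_i^4+\sum_{i\in{\cal S}}h_i^2\Big)\Big\}.
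\end{equation}
We need linear functions $V_r$ of $Y$ such that, for large $m$,
\begin{equation}\label{need}
\sum_iz_i^k\lesssim M\sum_jc_j^k\quad(k=2,3,4),\qquad \Big|\sum_ih_i^3\Big|\gtrsim m^{-1/2}.
\end{equation}
The first relation holds for every $M$ if the weights of $V_1$ in each class $j$ have $\ell^1$ norm $O(c_j)$. Indeed, then $z_{sm-j}\lesssim c_j$ and $\sum_sz_{sm-j}\lesssim Mc_j$.

In the cases (ii) and (iii) take $V_r=Y_r/A_m$, $r\le K$. The first relation follows from (\ref{ubound}). In the case (ii) the second holds because $\sum_ju_j(0)^3\sim m(\sum a_l)^3$ and $\sum_j\sum_{k\ge1}|u_j(k)|^3\le\sum_{j<m}(\sum_{l>j}|a_l|)^3=o(m)$. In the case (iii) the identity $(x-y)^3=x^3-y^3-3xy(x-y)$ gives
$$
\sum_{k\ge0}u_j(k)^3=g(\infty)^3-3\sum_{k\ge1}g(km+j)\,g(km-m+j)\,u_j(k).
$$
For $j$ larger than some fixed $j_0$, all terms on the right are non-positive. For $j\le j_0$ only the term $k=1$ can be positive, and it is $O(g_*(m))=o(mg_*(m)^3)$. For $m/4\le j\le m/2$ one term has absolute value $\gtrsim g_*(m)^3$: the first one if $\l\le m$, and the one with $k=1$ if $\l>m$. Hence, for every $\b\in(1,3/2)$,
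\begin{equation}\label{skew}
-A_m^{-3}\sum_{J\le j<m}\sum_ku_j(k)^3\gtrsim m^{-1/2},\qquad 0\le J\le m/4 .
\end{equation}

In the case (i) the weights of $Y_1$ satisfy $\sum_{j,k}|u_j(k)|^3\asymp\sum_{j,k}u_j(k)^3\asymp mg_*(m)^3$. Here we use (\ref{ubound}), the bound $u_j(0)\gtrsim g_*(m)$ for $j\ge m/2$, and the fact that there are only $O(m)$ negative weights, each of size $O(1)$. So (\ref{need}) holds for $M=1$, $V_1=Y_1/A_m$. This suffices for bounded $K$. For large $K$ and an eventually non-increasing filter take
$$
V_r=A_m^{-1}\Big(Y_{r+r_0}-\frac{Y_r+\dots+Y_{r+r_0-1}}{r_0}\Big),\qquad r\le K-r_0 .
$$
The absolute cubes of the weights of the average sum to $O(r_0^{-3}\cdot r_0m\,g_*(r_0m)^3)=O(r_0^{3d-2}mg_*(m)^3)$, and $3d<2$. By H\"older's inequality, the second relation in (\ref{need}) holds for a large fixed $r_0$. The first holds because $V_r$ is a fixed linear combination of differences $Y_{l+1}-Y_l$, and $\sum_k|u_j(k)-u_j(k-1)|\lesssim g_*(m)$ by (\ref{ubound}) and monotonicity.

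Thus (\ref{need}) holds in every case for all $M\le M_0$, where $M_0\asymp K$. Suppose that $Km\asymp n$ and $K\lesssim\rho_n^{-3/2}$. Then $\tau^2/m\to0$. By (\ref{csum}), (\ref{need}) and (\ref{chf}) with ${\cal S}=\emptyset$, we get $L\asymp\tau/\sqrt m$, so $\sqrt{M_0}\,L\asymp K\rho_n$. The second part of Proposition \ref{prop3}, with $M=\min(M_0,[L^{-2}])$, gives (\ref{lower}). The first part, with $M=M_0$, gives $1-D(m,K)\lesssim(K\rho_n)^{-2}$.

Keeping only every $t$-th observation cannot increase the distance:
\begin{equation}\label{thin}
D(m,K)\ge D(tm,[K/t]).
\end{equation}
The same is true of the distance to symmetric laws. With $t=[K\rho_n^{3/2}]$ this reduces the case $K>\rho_n^{-3/2}$ to the one just treated. Theorem \ref{thm1} is proved.
\halmos

\begin{remark}\label{rem1}
We compare with the Gaussian law of the same covariance because the assumption $a_j\sim j^{-\b}$ contains no rate. Sometimes the limit process itself can be used. In the case (ii) with $\b\ge3/2$ we have $\|f_j-g(\infty)x\|\lesssim(1+j)^{-1/2}\|x\|$, so $Q(x)=mg(\infty)^2\|x\|^2(1+O(m^{-1/2}))$. By Pinsker's inequality, $(S^\circ_{rm})_{r\le K}$ is then within $O(\sqrt{K/m})$ of $(g(\infty)B(rm))_{r\le K}$, where $B$ is Brownian motion. Hence (\ref{upper}) and (\ref{lower}) also hold for the distance to this vector.
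\end{remark}

\section{Gaussian approximation for linear processes with tapered filters and innovations}

We now take the innovations of \cite{P21}. Let $0<\a<2$ and $P(\theta>x)=x^{-\a}$ for $x\ge1$. Let $R$ be standard exponential and independent of $\theta$. For $b=b(n)\to\infty$ put
$$
\zeta=\theta\ind{\theta<b}+(b+R)\ind{\theta\ge b},\qquad \mu=E\zeta,\qquad \sigma^2={\rm Var}\,\zeta,\qquad \eta=\frac{\zeta-\mu}{\sigma},\qquad \tau=b^{\a/2}.
$$
The pairs $(\theta_i,\eta_i)$ are i.i.d.\ copies of $(\theta,\eta)$. Division by $\sigma$ does not affect $D_n(K)$.

The critical exponent for ND is defined as follows. Let $b(n)=n^\g$ with $0<\g<1/\a$, and let $\l(n)=[cn^{\g_1}]$ with $c,\g_1>0$, or $\l=\g_1=\infty$. Put $u=\a\g/2$ and
$$
h(\kappa)=\frac{1-\kappa}2-(\b-1)\min(1-\kappa,\g_1),\qquad
\Psi(\kappa)=\begin{cases}\kappa+2u-6h(\kappa),& h(\kappa)\ge u,\\[1mm] \kappa-2u+\dfrac{u-h(\kappa)}{\b-1},& h(\kappa)<u.\end{cases}
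$$
Thus $\tau=n^u$, and $A_m\asymp n^{h(\kappa)}$ for $m\asymp n^{1-\kappa}$. The function $h$ is strictly decreasing. The function $\Psi$ is strictly increasing, with an upward jump where $h=u$. Define
$$
\kappa_*=\sup\{\kappa\in[0,\tfrac12-u]:\ \Psi(\kappa)<0\}.
$$
From $h(0)\ge3/2-\b$ and $u<1/2$ we get $\Psi(0+)<0$, so $\kappa_*>0$.

\begin{teo}\label{thm2}
{\rm(a)} Assume {\rm(i)} with $a_j$ eventually non-increasing, or {\rm(ii)}, or {\rm(iii)} with $\b<5/4$. Let $\l(n)\to\infty$ and $b(n)\to\infty$ be any sequences with $b(n)^\a/n\to0$. Then, uniformly in $1\le K\le n$,
$$
D_n(K)\asymp\min\Big\{1,\;K\sqrt{b(n)^\a/n}\Big\}.
$$
Moreover, $D_n(K_n)\to1$ if $K_n^2b(n)^\a/n\to\infty$. For bounded $K$, monotonicity in {\rm(i)} is not needed.

{\rm(b)} Assume {\rm(iii)} with $5/4\le\b<3/2$, and let $b(n),\l(n)$ be as in the definition of $\kappa_*$. If $0\le\kappa<\kappa_*$, then $D_n([n^\kappa])=O(n^{-\delta})$ for some $\delta>0$, and the same holds for $D_n(K)$ with $K$ fixed. If $\kappa_*<\kappa\le1$, then $D_n([n^\kappa])\to1$, provided that $\b\le4/3$ or
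\begin{equation}\label{nondeg}
\sum_{k\ge0}(a_0+\dots+a_k)^3\ne0 .
\end{equation}
\end{teo}

\begin{remark}\label{rem2}
Condition (\ref{nondeg}) holds whenever $a_j\ge0$ for all $j\ge1$, for example for $a_j=j^{-\b}$. For $\g_1\ge1$ we have $h(\kappa)=H(1-\kappa)$ with $H=3/2-\b\le1/4$, and solving $\Psi<0$ gives
$$
\kappa_*=\min\Big\{\frac12-u,\ \max\Big\{2H(1-2u),\ \min\Big\{1-\frac uH,\ \frac{6H-2u}{1+6H}\Big\}\Big\}\Big\}.
$$
If $u\ge H/(1+2H)$, this equals $(3-2\b)(1-\a\g)$. For every $\b>5/4$ that is less than the exponent $(1-\a\g)/2$ of part (a). So part (a) does not extend to any $\b>5/4$. (The proof does not use (\ref{nondeg}) in this range of $u$.)
\end{remark}

\begin{remark}\label{rem3}
Theorem \ref{thm2} contains Theorem 7 of \cite{P21}. Fix $K$. The covariances of $S_{[nt]}/({\rm Var}\,S_n)^{1/2}$ converge to those of $U$ by \cite[Proposition 3]{P21}. The proof of Proposition \ref{prop2} gives $Q(x)\gtrsim A_m^2\|x\|^2$ for fixed $K$, so the limit covariance matrix is non-degenerate. Hence, in all nine cases, $(S_{rm})_{r\le K}/({\rm Var}\,S_n)^{1/2}$ converges to $(U(r/K))_{r\le K}$ in total variation. Since ${\rm Var}\,S_k\lesssim(k/n)^{\min(1,2d+1)}A_n^2$ for $k\le n$, weak convergence at arbitrary times in $[0,1]$ follows. The proofs use only $Km\asymp n$, so they apply to any bounded time interval.
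\end{remark}

{\it Proof of Theorem \ref{thm2}}. Part (a) follows from Theorem \ref{thm1} and the next proposition.

\begin{prop}\label{prop4}
There is $\Lambda=\Lambda(\a)$ such that $\eta\in{\cal P}(\tau,\Lambda)$ and $E\eta^3\ge\tau/\Lambda$ for all large $b$.
\end{prop}

{\it Proof of Proposition \ref{prop4}}. The density $p_b$ of $\zeta$ is $\a x^{-\a-1}$ on $[1,b)$ and $b^{-\a}e^{b-x}$ on $[b,\infty)$. So $E\zeta^k\sim kb^{k-\a}/(k-\a)$ for $k\ge2$, while $\mu=o(b^{1-\a/2})$. Hence
\begin{equation}\label{mom}
\sigma^2\sim\frac{2b^{2-\a}}{2-\a},\qquad \frac b\sigma\asymp\tau,\qquad E\eta^3\asymp\tau,\qquad E\eta^4\asymp\tau^2 .
\end{equation}
By Fubini's theorem, $T(\eta)=\sigma^{-2}T_0(\zeta)$ is a Stein kernel, where $T_0(x)=p_b(x)^{-1}\int_x^\infty(y-\mu)p_b(y)\,dy\ge0$. For $x<b$ we have $E(\zeta\,|\,\zeta>x)\le b+1$, so $T_0(x)\le(b+1)x/\a$. For $x\ge b$ we have $T_0(x)\le x+1$. Thus $ET(\eta)^2\lesssim b^2\sigma^{-4}E\zeta^2\lesssim\tau^2$, which proves (A1).

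Fix a random variable $\chi$ with a smooth density supported in $[1/2,1]$ and finite Fisher information. Since $p_b\ge\a b^{-\a-1}$ on $[b/2,b)$, the law of $\eta$ dominates a constant multiple of $\tau^{-2}$ times the law of $(b\chi-\mu)/\sigma$. The Fisher information of the latter is of order $\sigma^2/b^2\asymp\tau^{-2}$. This proves (A2).
\halmos

For part (b) we need a finer bound than Proposition \ref{prop1}. Until the end of the proof we work under the assumptions of (b), with $Km\asymp n$ and $\tau^2/m\to0$. Let $J$ be the number of $j$ with $\tau c_j>1$. These are the indices $j<J$, since $c_j$ is non-increasing. If $\tau\le A_m$, then $J=0$. Otherwise
$$
1\le J\asymp(\tau/A_m)^{1/(\b-1)}=o(\min(m,\l)).
$$

\begin{prop}\label{prop5}
Under these assumptions,
$$
D(m,K)\lesssim\tau\sqrt{K/m}+\sqrt K\,\tau\sum_{j\ge J}c_j^3+K\sum_{j<J}c_j^2+ne^{-b/2}.
$$
\end{prop}

{\it Proof of Proposition \ref{prop5}}. Write $\Gamma^{-1/2}Y=\sum v_i\eta_i$ as before. Call an index $sm-j$ special if $0\le s\le K$ and $j<\e m$. We have $\sum_{j<\e m}c_j^2\lesssim\e^{1+2d}$. By (\ref{op}) we can therefore fix $\e$ so small that the sum over the non-special indices has covariance at least $I/2$. For these indices $\sum\|v_i\|^4\lesssim K/m$. This follows as in (\ref{fourth}), from (\ref{levpast}) and from $c_j\lesssim m^{-1/2}$ for $j\ge\e m$. By Proposition \ref{prop1}, applied after standardization, we can replace all non-special $\eta_i$ by normal variables at a cost $O(\tau\sqrt{K/m})$.

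The vector now contains an independent $N(0,I/2)$ summand. We replace the special variables one class $j$ at a time. Let $P_j$ be the matrix with columns $v_{sm-j}$, $0\le s\le K$. By (\ref{op}), $P_jP_j^\top\le t^2I/2$ with $t=C_1c_j$, where $C_1$ is a constant. So the Gaussian summand can be written as $t^{-1}P_j{\bf N}$ plus an independent Gaussian vector, with ${\bf N}$ standard normal in $\bbr^{K+1}$. Linear maps and convolutions do not increase $\tv$. Hence the cost of replacing the class $j$ is at most the distance between the $(K+1)$-fold products of the laws of $N+t\eta$ and $N+tN'$. Here $N,N'$ are standard normal, and $N,N',\eta$ are independent.

Let $\phi$ be the standard normal density. By Taylor's formula and $\int|\phi''|<\infty$, both of these laws are within $O(t^2)$ of the law of $N$. So the cost is $O(Kc_j^2)$. We use this for $j<J$.

For $j\ge J$ we have $\tau t\le C_1$, and so $t\le1/2$ for large $n$. Put $\bar\eta=\eta\ind{\zeta\le2b}$. Then $|\bar\eta|\le C\tau$ and $P(\bar\eta\ne\eta)\le\tau^{-2}e^{-b}$. By the Cauchy--Schwarz inequality and (\ref{mom}), $|E\bar\eta|+|E\bar\eta^2-1|\lesssim e^{-b/2}$. Let $p_1,p_0$ be the densities of $N+t\bar\eta$ and $N+tN'$. We have $p_0\ge\phi/2$. Expanding $p_1/\phi$ and $p_0/\phi$ in Hermite polynomials, we get
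$$
\int\frac{(p_1-p_0)^2}{p_0}\le2\int\frac{(p_1-p_0)^2}{\phi}=2\sum_{k\ge1}\frac{t^{2k}}{k!}\big(E\bar\eta^k-EN^k\big)^2\lesssim e^{-b}+\tau^2t^6 .
$$
In the last step we used $|E\bar\eta^k|\le(C\tau)^{k-2}$ and $(EN^k)^2\le k!$ for $k\ge3$. The left side dominates the relative entropy, which is additive over products. By Pinsker's inequality the cost of the class $j$ is $O(\sqrt K\,\tau c_j^3+Ke^{-b/2})$. Summation over $j$ completes the proof.
\halmos

Put $y=\tau/\sqrt m$. Put $w=\tau/A_m^3$ if $\tau\le A_m$, and $w=J/\tau^2$ otherwise. For $k=3,4$,
$$
\sum_{J\le j<m}g_*(j)^k\lesssim(1+J)^{1+kd}+mg_*(m)^k\log n .
$$
Also $J^d\asymp A_m/\tau$ when $J\ge1$. Therefore
\begin{equation}\label{three}
\sum_{j<J}c_j^2\lesssim\frac J{\tau^2},\qquad \tau\sum_{j\ge J}c_j^3\lesssim y\log n+w,\qquad \tau^2\sum_{j\ge J}c_j^4\lesssim y^2\log n+w\min\Big(1,\frac\tau{A_m}\Big).
\end{equation}
For $K\asymp n^\kappa$ with $\kappa<1-2u$, the quantity $y$ decays like a power of $n$, and
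\begin{equation}\label{orders}
Ky^2\asymp n^{2\kappa+2u-1},\qquad Kw^2\asymp n^{\Psi(\kappa)}\ \text{ if }h(\kappa)>u,\qquad Kw\asymp n^{\Psi(\kappa)}\ \text{ if }h(\kappa)<u .
\end{equation}

Let $K\asymp n^\kappa$ with $0\le\kappa<\kappa_*$. Then $\kappa<1/2-u$ and $\Psi(\kappa)\le\Psi(\kappa+)<0$. By Proposition \ref{prop5} and (\ref{three}),
$$
D(m,K)\lesssim\sqrt K\,(y\log n+w)+KJ\tau^{-2}+ne^{-b/2}.
$$
If $h(\kappa)\ne u$, this is $O(n^{-\delta})$ by (\ref{orders}). If $h(\kappa)=u$, then $J\lesssim1$, $w\lesssim\tau^{-2}$ and $K\tau^{-2}\asymp n^{\Psi(\kappa+)}$, and the conclusion is the same.

Now let $\kappa>\kappa_*$. By (\ref{thin}) we may decrease $\kappa$, keeping it above $\kappa_*$. So we assume $K\asymp n^\kappa$ with $\kappa<1-2u$, $h(\kappa)\ne u$ and $\Psi(\kappa)\ne0$. By the definition of $\kappa_*$, either $\kappa>1/2-u$ or $\Psi(\kappa)>0$. There are three cases. In the first two we use (\ref{toone}), and (\ref{chf}) with ${\cal S}$ the union of the classes $j<J$.

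{\it The case $h(\kappa)>u$.} Here $J=0$ and $K(y+w)^2\to\infty$. We take $V_r=Y_r/A_m$ or $V_r=(Y_{r+1}-Y_r)/A_m$. For both choices $\sum z_i^2\lesssim M$ by (\ref{ubound}). By (\ref{three}), the cubic term in (\ref{chf}) tends to zero and the remainder is $o(y+w)$. So it is enough to make the cubic term $\gtrsim y+w$ in absolute value.

If $w\lesssim y$, the first choice does this, by (\ref{skew}). Otherwise, as $y$ and $w$ are of power order, $y/w=mg_*(m)^3\to0$, which forces $\b>4/3$. In the class $j$, the weights of $Y_{r+1}-Y_r$ differ from $(g(j),-2g(j),g(j),0,\dots)$ by $O(g_*(m))$ in $\ell^1$. So the cubes of all its weights sum to
$$
-6\sum_{j<m}g(j)^3+O\big(mg_*(m)^3\big)\longrightarrow-6\sum_{k\ge0}(a_0+\dots+a_k)^3\ne0 .
$$
The cubic term for the second choice is then of order $w$. In both situations $L\gtrsim y+w$, and (\ref{toone}) with $M=K-1$ gives $D(m,K)\to1$.

{\it The case $h(\kappa)<u$, $\Psi(\kappa)<0$.} Here $Ky^2\to\infty$ and $w=o(1/K)=o(y)$. Take $V_r=Y_r/A_m$. By (\ref{three}), the cubic term in (\ref{chf}) tends to zero and the remainder is $o(y)$. By (\ref{skew}), $L\gtrsim y$. Again (\ref{toone}) gives $D(m,K)\to1$.

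{\it The case $h(\kappa)<u$, $\Psi(\kappa)>0$.} Both $J$ and $KJ/\tau^2$ grow like positive powers of $n$. For small $\e>0$ the same is true of $J'=Jn^{-\e}$ and $KJ'/\tau^2$. So we can choose $[\tau^2\log n]$ distinct indices $i=rm-j$ with $1\le r\le K$ and $J'/2\le j\le J'$. Since $P(\theta\ge b)=\tau^{-2}$, with probability tending to one some chosen index has $\theta_i\ge b$. For this index $\eta_i\gtrsim\tau$, and so $|g(j)\eta_i|/A_m\gtrsim n^{\e(\b-1)}$.

For each chosen index, $(Y_r-g(j)\eta_i)/A_m$ is centered, has bounded variance and is independent of $\theta_i$. By Chebyshev's inequality, the probability that some chosen index has both $\theta_i\ge b$ and $|Y_r-g(j)\eta_i|>A_m\log n$ is $O(1/\log n)$. Hence $P(\max_r|Y_r|>A_m\log n)\to1$. For the Gaussian vector $Y^\circ$ this probability tends to zero. So $D(m,K)\to1$, and Theorem \ref{thm2} is proved.
\halmos

We finish with intermediate tapering, where $\rho_n$ no longer tends to zero. Let $nb(n)^{-\a}\to\vartheta\in(0,\infty)$. Let ${\cal L}$ be the two-sided L\'evy process with
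$$
\log Ee^{\ii z{\cal L}(1)}=\vartheta\int\psi_0(z\varsigma x)\,\nu(dx),\qquad \nu(dx)=\a x^{-\a-1}\ind{0<x<1}dx+\delta_1(dx),
$$
where $\psi_0(x)=e^{\ii x}-1-\ii x$ and $\varsigma=((2-\a)/(2\vartheta))^{1/2}$. Then $E{\cal L}(1)=0$ and $E{\cal L}(1)^2=1$. Suppose that $\l(n)/n\to c\in[0,\infty]$. Put $G(x)=0$ for $x\le0$. For $x>0$ put
$$
G(x)=\sum_{j\ge0}a_j\ \text{ in (ii)},\qquad G(x)=\frac1d\Big(\frac{\min(x,c)}{\min(1,c)}\Big)^d\ \text{ in (i), (iii)},
$$
where the ratio is read as $1$ if $c=0$.

\begin{teo}\label{thm3}
Assume {\rm(i)}, {\rm(ii)} or {\rm(iii)}. Let $\l(n)\to\infty$, $\l(n)/n\to c\in[0,\infty]$ and $nb(n)^{-\a}\to\vartheta\in(0,\infty)$. Then
$$
\{A_n^{-1}S_{[nt]}\}\fdd\Big\{\int_\bbr\big(G(t-x)-G(-x)\big)\,d{\cal L}(x)\Big\},
$$
and the limit is not Gaussian.
\end{teo}

{\it Proof of Theorem \ref{thm3}}. We have $|\psi_0(x-x')-\psi_0(x)|\le|x'|(|x|+|x'|)$ and $n\mu^2/b^2\to0$. Hence, locally uniformly in $z$,
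$$
n\big(Ee^{\ii z(\zeta-\mu)/b}-1\big)=\frac n{b^\a}\Big(\int_{1/b}^1\psi_0(zx)\frac{\a\,dx}{x^{\a+1}}+E\psi_0\big(z(1+R/b)\big)\Big)+o(1)\to\vartheta\int\psi_0(zx)\,\nu(dx).
$$
By (\ref{mom}), $b/(\sigma\sqrt n)\to\varsigma$. It follows that $n^{-1/2}\sum_if(i/n)\eta_i$ converges in law to $\int f\,d{\cal L}$ for every step function $f$ with bounded support.

Now $A_n^{-1}S_{[nt]}=n^{-1/2}\sum_if_{n,t}(i/n)\eta_i$, where
$$
f_{n,t}(x)=\frac{g([nt]-\lceil nx\rceil)-g(-\lceil nx\rceil)}{g_*(n)}\to G(t-x)-G(-x),\qquad x\ne0,t .
$$
For fixed $t$, the function $f_{n,t}$ vanishes for $x>t$. It is $O(1+|t-x|^d+|x|^d)$ on $[-2,t]$ and $O(|x|^{-\b})$ for $x<-2$. So the convergence holds in $L^2(\bbr)$.

The map $f\mapsto\int f\,d{\cal L}$ is an $L^2$ isometry. So is the map $f\mapsto n^{-1/2}\sum f(i/n)\eta_i$ on functions that are constant on the intervals $((i-1)/n,i/n]$. We approximate a linear combination of the limit kernels by step functions in $L^2$ and apply the Cram\'er--Wold device. This gives the convergence. For $t>0$ the fourth cumulant of the limit equals $\vartheta\varsigma^4\int x^4\nu(dx)\int(G(t-x)-G(-x))^4dx>0$, so the limit is not Gaussian.
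\halmos

The choice $\l=c=\infty$ is the non-tapered filter, for which the question was raised in \cite{P21}. The case of independent summands is in \cite{CS}.

\end{document}
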